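\documentclass[final,3p,fleqn,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Up}{\overline{\mathcal{N}}}
\newcommand{\Dn}{\underline{\mathcal{N}}}
\newcommand{\vq}{\boldsymbol{q}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vzero}{\boldsymbol{0}}
\newcommand{\dt}{\,\mathrm{d}t}

\begin{document}

\begin{frontmatter}

\title{A short proof of the non-existence of queues\\
for system optima in tree networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of a theorem of Sakai, Satsukawa and Akamatsu:
in a rooted tree network with one destination, a dynamic system optimal (DSO)
departure pattern has no queues.
Given a state with queues, we take a most upstream link that has one.
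While this queue lasts, we keep the flow through the link and give each origin
a constant share of it, namely its average share.
One integration shows that the queue can then be deleted, which lowers the cost.
The argument needs no cumulative curves and no change of time coordinate.
Moreover, it does not use the condition on the bottleneck capacities assumed in
the original proof, so the theorem holds for arbitrary positive capacities.
As applications, we recover the reduction of the DSO problem to a linear program
and show that every local optimum is global.
\end{abstract}

\begin{keyword}
\textit{bottleneck model, rooted tree network, dynamic system optimum,
point queue, averaging}
\end{keyword}

\end{frontmatter}

\section{Introduction}
At a single bottleneck \citep{Vickrey1969}, a queue is easy to remove: each
commuter stays at home for the time that would have been spent waiting.
This recipe fails when bottlenecks are in series.
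Commuters who crossed an upstream bottleneck far apart in time may leave a
downstream queue close together, and postponing their departures then overloads
the upstream bottleneck.

\citet{Sakai2022} proved that a dynamic system optimal (DSO) state in a
many-to-one tree network nevertheless has no queues.
Theirs is the only earlier proof known to us.
It keeps the departure curve of every link, as a function of clock time, and
recovers new origin flows as differences of link flows.
One must then show that these differences meet the demands and are non-negative.
Non-negativity is obtained by a case analysis of the cumulative curves, and it
requires each link to have at least the total capacity of the links that feed it.

This note proves the theorem with a different construction.
We remove the queue at one link only, and we define the new origin flows as
\emph{constant shares} of the flow through that link.
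Non-negativity, the demands and the schedule delay cost are then preserved by
definition.
All that remains is one inequality for the upstream capacities, which is the old
capacity constraint integrated over the duration of the queue.
No relation between the capacities is needed.

The model, the theorem and the plan of removing queues while keeping the arrival
pattern at the destination are due to \citet{Sakai2022}.
Averaging over time to respect capacities is a known device for flows over time;
see \citet{Fleischer2007}, who also show that waiting at intermediate nodes is
unnecessary in minimum cost problems without schedule delay costs.
With such costs and a single origin, \citet{Frascaria2019} obtain an optimal flow
without waiting in a general network, using successive shortest paths and duality.
For corridors, \citet{Fu2022} solve the DSO problem with the absence of queues
built into its definition.
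The proof below relies on none of these results.

Sections 2 and 3 recall the model and the DSO problem.
Section 4 states the theorem and two consequences, proves them, and discusses the
assumptions.
Section 5 concludes.

\section{Model settings}
The network is a tree directed towards its root $0$, which is the destination.
The other nodes $\N=\{1,\dots,N\}$ are origins, and link $i$ leads from node $i$
to its parent.
Let $\Dn(i)$ be the set of links on the path from $i$ to the root, and let
$\Up(i)$ be the set of origins whose path uses link $i$.
Both sets contain $i$.
We call $k$ \emph{upstream} of $i$ if $k\in\Up(i)\setminus\{i\}$.

Link $i$ has a free-flow travel time $d_i$ and a first-in-first-out point queue
with capacity $\mu_i\in(0,\infty)$.
\citet{Sakai2022} further assume that
\begin{align}
  &\sum_{j\text{ child of }i}\mu_j\le\mu_i &&\forall i\in\N. \label{eq:cap}
\end{align}
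We do not impose this condition.

Origin $i$ has $Q_i$ commuters, who must reach the destination during the
assignment period $\T=[0,T]$.
A commuter who arrives at time $t$ bears the travel time, including queueing
delays, plus a schedule delay cost $c(t)\ge0$.
The function $c$ is measurable and is the same for all commuters.
Its shape plays no role.

\section{Dynamic system optimal assignment problem}

\subsection{Lagrangian-like coordinates}
Following \citet{Akamatsu2015} and \citet{Sakai2022}, we index commuters by their
arrival time $t$ at the destination.
Let $q_i(t)$ be the arrival rate of commuters from origin $i$, and let $w_i(t)$ be
the queueing delay at link $i$ of those who arrive at time $t$.
They leave and join the queue of link $i$ at the respective times
\begin{align}
  \sigma_i(t)=t-\sum_{j\in\Dn(i)\setminus\{i\}}\bigl(w_j(t)+d_j\bigr),
  \qquad \tau_i(t)=\sigma_i(t)-w_i(t), \label{eq:times}
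\end{align}
and the flow through link $i$, per unit of $t$, is
\begin{align}
  y_i(t)=\sum_{j\in\Up(i)}q_j(t).
\end{align}
A \emph{state} is a pair $(\vq,\vw)$ in which each $q_i$ is integrable and each
$w_i$ is absolutely continuous.
A dot denotes $\mathrm{d}/\mathrm{d}t$, and relations involving rates are
understood almost everywhere.\footnote{Eq.~\eqref{eq:times} is Eqs.~(2)--(3) of
\citet{Sakai2022}. We take $\dot\sigma_i$ and $\dot\tau_i$ from these definitions,
since the indices are misprinted in their Eqs.~(17)--(18).}

\subsection{Physical conditions}
A state is \emph{feasible} if the following conditions hold for every $i\in\N$:
\begin{align}
  &q_i\ge0,\qquad \int_\T q_i\dt=Q_i, \label{eq:demand}\\
  &y_i\le\mu_i\dot\sigma_i,\quad\text{with equality where } w_i>0,
    \label{eq:queue}\\
  &\dot\tau_i>0, \label{eq:mono}\\
  &w_i\ge0,\qquad w_i(0)=0. \label{eq:init}
\end{align}
Conditions \eqref{eq:demand}--\eqref{eq:mono} are the demand, queueing and
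monotonicity constraints of \citet{Sakai2022}.
Condition \eqref{eq:init} is implicit in their point queue model: a delayed
commuter waits behind others who reach the destination earlier, and nobody
arrives before time $0$ (see also Section~\ref{sec:assumptions}).
Note that $\dot\sigma_i>0$, because $\dot\sigma_i$ equals either $1$ or
$\dot\tau_p$, where $p$ is the parent of $i$.

\subsection{Formulation of the problem}
The DSO problem asks for a feasible state of least total cost:
\begin{align*}
  \text{[DSO]}\qquad \min_{\vq,\vw}\quad
  f(\vq,\vw)=\sum_{j\in\N}\int_\T
  \Bigl(c+\sum_{k\in\Dn(j)}(w_k+d_k)\Bigr)q_j\dt
  \qquad\text{s.t. \eqref{eq:demand}--\eqref{eq:init}}.
\end{align*}
Only states of finite cost are considered.
Exchanging the sums and using \eqref{eq:demand} gives
\begin{align}
  f(\vq,\vw)=\int_\T c\sum_{j\in\N}q_j\dt+\sum_{k\in\N}\int_\T w_ky_k\dt
  +\text{const}, \label{eq:cost}
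\end{align}
where the constant is the free-flow cost $\sum_jQ_j\sum_{k\in\Dn(j)}d_k$.

\section{An optimal solution has no queues, whatever the capacities}

\subsection{Non-existence theorem}
Under condition \eqref{eq:cap}, the following theorem and its first corollary are
due to \citet{Sakai2022}.

\begin{thm}[\textit{Non-existence theorem}]\label{thm:main}
Every optimal solution $(\vq,\vw)$ to [DSO] satisfies $w_i(t)=0$ for all $i\in\N$
and all $t\in\T$.
\end{thm}

\begin{cor}[\textit{Equivalent linear program}]\label{cor:lp}
A state $(\vq,\vw)$ solves [DSO] if and only if $\vw=\vzero$ and $\vq$ solves
\begin{align*}
  \text{[DSO-LP]}\qquad \min_{\vq}\quad f(\vq,\vzero)
  \qquad\text{s.t. \eqref{eq:demand} and } y_i\le\mu_i \text{ for all } i\in\N.
\end{align*}
\end{cor}

The feasible set of [DSO] is in general not convex, because of the equality in
\eqref{eq:queue}.
The proof shows that this creates no spurious optima.

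\begin{cor}[\textit{Local optima}]\label{cor:local}
Every local optimum of [DSO], with respect to any norm on states, is a global
optimum.
\end{cor}

\subsection{Proof}
Everything follows from one lemma, which deletes the queue at a single link.

\begin{lem}\label{lem:mix}
Let $(\vq,\vw)$ be feasible.
Suppose that $w_i\not\equiv0$ and that $w_k\equiv0$ for all $k$ upstream of $i$.
Let $\vw^*$ be $\vw$ with $w_i$ replaced by $0$.
Then there is a feasible state $(\vq^*,\vw^*)$ with
$f(\vq^*,\vw^*)<f(\vq,\vw)$.
\end{lem}

\begin{proof}
The set $E=\{t\in\T: w_i(t)>0\}$ has positive measure by continuity, and
$y_i=\mu_i\dot\sigma_i>0$ on $E$.
Give each origin its average share of this flow:
\begin{align}
  &q_j^*(t)=y_i(t)\,\frac{\int_E q_j}{\int_E y_i}
  &&\text{for } j\in\Up(i),\ t\in E, \label{eq:mix}
\end{align}
and put $q_j^*(t)=q_j(t)$ otherwise.
Integrating \eqref{eq:mix} over $E$ shows that $\vq^*\ge\vzero$ meets the demands
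\eqref{eq:demand}.
Summing it over $j$ shows that $y_i^*=y_i$, and hence
$\sum_{j\in\N}q_j^*=\sum_{j\in\N}q_j$.
Condition \eqref{eq:init} is clear.
So is \eqref{eq:mono}, since $\dot\tau_k^*=\dot\sigma_i$ for $k\in\Up(i)$ and
$\dot\tau_k^*=\dot\tau_k$ otherwise.
It remains to check \eqref{eq:queue}.

If $k$ is not upstream of $i$, then $\Up(k)$ contains $\Up(i)$ or is disjoint
from it, so $y_k^*=y_k$.
Also $\sigma_k^*=\sigma_k$ and $w_k^*\le w_k$, so \eqref{eq:queue} still holds at
$k$.

If $k$ is upstream of $i$, then $w_k^*=0$, and by \eqref{eq:times}
\begin{align*}
  \text{we know}\quad y_k\le\mu_k(\dot\sigma_i-\dot w_i)
  \qquad\text{and we need}\quad y_k^*\le\mu_k\dot\sigma_i.
\end{align*}
Outside $E$ the two inequalities coincide, because $w_i$ is at its minimum there
and so $\dot w_i=0$ almost everywhere.
For the same reason, $\int_E\dot w_i=\int_\T\dot w_i=w_i(T)\ge0$.
Thus, for $t\in E$,
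\begin{align}
  y_k^*(t)=y_i(t)\,\frac{\int_E y_k}{\int_E y_i}
  \le\mu_i\dot\sigma_i(t)\,
  \frac{\mu_k\int_E(\dot\sigma_i-\dot w_i)}{\mu_i\int_E\dot\sigma_i}
  \le\mu_k\dot\sigma_i(t). \label{eq:key}
\end{align}

Hence $(\vq^*,\vw^*)$ is feasible.
The only term of \eqref{eq:cost} that changes is $\int_\T w_iy_i\dt$, which was
positive and is now zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If a feasible state has $\vw\ne\vzero$, choose a link $i$ farthest from the root
among those with $w_i\not\equiv0$.
By Lemma~\ref{lem:mix}, the state is not optimal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
The feasible states with $\vw=\vzero$ are exactly the feasible points of [DSO-LP].
At most $N$ applications of Lemma~\ref{lem:mix} turn any other feasible state into
one of these, at a strictly lower cost.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
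In the setting of Lemma~\ref{lem:mix}, consider the states
$(1-\lambda)(\vq,\vw)+\lambda(\vq^*,\vw^*)$ for $0\le\lambda\le1$.
If $k$ is not upstream of $i$, then $y_k$ and $\sigma_k$ do not depend on
$\lambda$ and $w_k$ does not increase, so \eqref{eq:queue} holds at $k$.
If $k$ is upstream of $i$, then $w_k\equiv0$, so \eqref{eq:queue} is a linear
inequality that holds at both ends of the segment.
The other constraints are linear too.
These states are therefore feasible, and by \eqref{eq:cost} their cost is
$f(\vq,\vw)-\lambda\int_\T w_iy_i\dt$.
Hence a local optimum has $\vw=\vzero$.
It is then a local, and so a global, optimum of the linear program [DSO-LP], and
Corollary~\ref{cor:lp} applies.
\end{proof}

\subsection{Role of the assumptions}\label{sec:assumptions}
The following observations are not needed for the proof.
In both examples, link $2$ feeds link $1$, $d_1=d_2=0$, $Q_1=0$, $Q_2=2$, and $c$
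is bounded.

\emph{The capacity condition.}
Lemma~4.1 of \citet{Sakai2022} preserves the departure curve of every link,
whereas \eqref{eq:mix} may change those upstream of $i$.
This freedom is what makes \eqref{eq:cap} unnecessary.
Take $\mu_1=1$, $\mu_2=2$ and $\T=[0,2]$.
The state $q_2=1$, $w_1=t/2$, $w_2=0$ is feasible.
During the clock times $[0,1]$, link $2$ discharges at rate $2$ and link $1$ at
rate $1$.
A state without queues that kept both rates would need $q_1=-1$ there.

\emph{The initial condition.}
Without $w_i(0)=0$ the theorem would be false, even under \eqref{eq:cap}.
Take $\mu_1=2$, $\mu_2=1$ and $\T=[0,1]$.
The demand and the capacity of link $1$ force $q_2=2$.
Condition \eqref{eq:queue} at link $2$ then forces $\dot w_1\le-1$, so the optimum
would be $w_1=1-t$, $w_2=0$.
This is not a state of the point queue model, since the first commuter waits
behind nobody.

\emph{Regularity.}
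\citet{Sakai2022} derive \eqref{eq:mono} from the requirement that cumulative
flows be Lipschitz continuous.
The construction preserves that requirement as well: the rate $y_k/\dot\tau_k$ at
which commuters join the queue of link $k$ is unchanged for $k\notin\Up(i)$, and
it becomes at most $\mu_k$ for $k\in\Up(i)$.
Any additional smoothness of $\vw$ passes to $\vw^*$.

\section{Concluding remarks}
This note proved the non-existence theorem by averaging the composition of the
flow through one queued link.
The reason the argument works is inequality \eqref{eq:key}.
A queue can release the commuters from an upstream link faster than that link's
capacity for a while, but not on average over its whole duration.
Mixing the origins evenly therefore makes the queue unnecessary, whatever the
capacities are.

Two features of the model were essential.
Commuters share one schedule delay cost, so arrival times can be exchanged between
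origins free of charge.
The network is a tree, so all traffic on a link upstream of $i$ passes through
link $i$.
The extensions to heterogeneous commuters and to multiple routes, which
\citet{Sakai2022} raised, are not settled here.

\end{document}
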